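# Constrained Multi-Task Reinforcement Learning with Many Tasks Takes $\widetilde\Theta(\epsilon^{-2/3})$ Deterministic Rounds of Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast constrained multi-task reinforcement learning can be solved when the tasks share an unknown transition kernel and policies can be evaluated exactly. Zeng, Doan and Romberg obtain the rate $K^{-1/2}$ after $K$ iterations, and the best known rate for many constraints is $\widetilde O(1/K)$. We show that, for deterministic algorithms and a fixed discount factor, the optimal worst-case rate is $K^{-3/2}$, up to factors polylogarithmic in $K$ and in the numbers of tasks, states and actions.

The lower bound uses $\widetilde O(K^4)$ tasks and holds under Slater's condition and uniform ergodicity. It holds even if every iteration returns the exact Q-functions and occupancy measures of polynomially many policies under arbitrary rewards. It extends to randomized algorithms when the answers carry adversarial errors of inverse polynomial size. The matching algorithm evaluates one policy per iteration, on the task rewards and one auxiliary reward, and returns a single stationary policy.

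## 1 Introduction

Constrained multi-task reinforcement learning (RL), as formulated by Zeng, Doan and Romberg (2024), seeks one policy that maximizes the average value of $N$ tasks while keeping each task's value in a prescribed interval. The tasks share their dynamics and differ in their rewards. The first results of that paper assume exact Q-functions. They give a primal-dual natural policy gradient method with error $O(K^{-1/2})$ after $K$ iterations, both for a central server and for a network of agents.

Faster rates are known. Without constraints, policy iteration converges linearly. With constraints, $\widetilde O(1/\epsilon)$ iterations suffice for accuracy $\epsilon$ (Li et al., 2021; Liu et al., 2021). A cutting-plane method converges linearly, but its iteration count is proportional to the number of constraints (Gladin et al., 2023). This leaves two questions for problems with many tasks. Do the constraints really rule out linear convergence? If they do, is $1/K$ the limit?

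We show that the constraints do rule out linear convergence for deterministic algorithms, and that the limit is $K^{-3/2}$.

### 1.1 Main Contribution

Our first contribution is a lower bound. Let an algorithm request, in each iteration, the exact Q-functions and occupancy measures of $M$ policies under rewards of its choice. We show that every deterministic algorithm has error $\Omega(K^{-3/2})$ on some instance with $O(K^4\log(2MK))$ tasks and $\mathrm{poly}(M,K)$ states and actions (Theorem 1). We place no restriction on the update rule, the policy parameterization or the computation between iterations. The same bound holds for randomized algorithms when the answers may contain small adversarial errors (Theorem 2).

Our second contribution is a deterministic algorithm that reaches accuracy $\epsilon$ in $\widetilde O(\epsilon^{-2/3})$ iterations for a fixed discount factor (Theorem 3). It needs only feasibility of the problem. Each iteration evaluates one policy on the $N$ task rewards and one auxiliary reward, and occupancy measures are never requested. Thus, in the worst case over the number of tasks, polynomially larger batches and access to occupancy measures do not improve the exponent.

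To our knowledge, these are the first polynomial lower bound for constrained Markov decision processes (CMDPs) that holds for all deterministic algorithms with exact evaluations, and the first rate faster than $1/K$ that depends only logarithmically on the size of the instance.

### 1.2 Related Work

**Constrained Markov Decision Processes.** The analysis of Zeng et al. (2024) builds on Ding et al. (2020). The $\widetilde O(1/\epsilon)$ methods of Li et al. (2021) and Liu et al. (2021) evaluate regularized value functions, so they also use an auxiliary reward. Li et al. (2021) and Gladin et al. (2023) note that $1/\epsilon$ matches lower bounds for general convex programs (Nemirovsky, 1992; Ouyang and Xu, 2021). Those bounds do not come from MDPs, and Theorem 3 shows that they do not transfer. Ding et al. (2023) prove a linear rate with instance-dependent constants. Lu et al. (2026) give a recent comparison of last-iterate guarantees.

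**Matrix Games.** The closest results concern matrix games accessed through one pair of matrix-vector products per iteration. Kornowski and Shamir (2024) prove a deterministic lower bound of $\widetilde\Omega(\epsilon^{-2/3})$, and Karmarkar, O'Carroll and Sidford (2026) match it. Our hard instance uses a telescoping chain of vectors, as theirs does. Our algorithm borrows from the latter paper the search over proximal step sizes and the principle that a failed step should improve a model. Both are related to Monteiro and Svaiter (2012) and to ball acceleration (Carmon et al., 2020). The setting here is different: the rewards are known, the unknown object must remain a stochastic kernel, and the lower bound allows polynomially many queries per iteration.

**Statistical Queries and Regularized MDPs.** The lower bound combines pointer chasing (Nisan and Wigderson, 1993) with planted distributions that are hard for statistical queries (Blum et al., 1994; Feldman et al., 2017). Such arguments usually need noisy answers. Lemma 2 is the step that makes ours work with exact answers. The upper bound uses standard facts about entropy-regularized MDPs (Geist et al., 2019; Cen et al., 2022) and an exponential-weights estimate of the occupancy measure, in the spirit of Peters et al. (2010).

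## 2 Constrained Multi-Task Formulation

The tasks share finite spaces $\mathcal S$ and $\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a reward $f:\mathcal S\times\mathcal A\to\mathbb R$, we write $V_f^\pi$, $Q_f^\pi$ and $A_f^\pi=Q_f^\pi-V_f^\pi$ for the value, Q and advantage functions. The normalized state-action occupancy measure is $d^\pi$, so that
$$d^\pi(f):=\sum_{s,a}d^\pi(s,a)f(s,a)=V_f^\pi(\rho)/H.$$

Task $i$ has reward $r_i$ with values in $[0,1]$ and bounds $\ell_i,u_i\in[0,H]$. Let $r_0=\frac1N\sum_i r_i$ and $V_i^\pi=V_{r_i}^\pi(\rho)$. The problem of Zeng et al. (2024) is
$$V_0^\star=\max_\pi V_0^\pi\quad\text{subject to}\quad \ell_i\le V_i^\pi\le u_i,\quad i=1,\dots,N.\tag{1}$$
The error of a policy is
$$\mathrm{Err}(\pi)=\max\Big\{V_0^\star-V_0^\pi,\ \max_i\,[\ell_i-V_i^\pi]_+,\ \max_i\,[V_i^\pi-u_i]_+\Big\}.$$
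Summing the violations over tasks, as Zeng et al. do, gives a larger quantity $\mathrm{Err}_\Sigma$. Our hard instances satisfy both of their assumptions on the MDP.

**Assumption 1 (Slater's Condition).** For some $\xi>0$, a policy satisfies $\ell_i+\xi\le V_i^\pi\le u_i-\xi$ for all $i$.

**Assumption 2 (Uniform Ergodicity).** Under every policy, the state distribution converges to a unique stationary distribution at a geometric rate in total variation. The constants do not depend on the policy or the starting state.

**Definition 1.** An *algorithm with $M$ queries per iteration* knows everything except $P$. In each iteration it submits at most $M$ pairs $(\pi,f)$, where $\pi$ is a stationary policy and $\|f\|_\infty\le1$. It then receives $Q_f^\pi$ and $d^\pi$ for each pair. After $K$ iterations it outputs a stationary policy, or a finite mixture of such policies drawn once at time zero.

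The answers determine policy gradients and Fisher matrices in any parameterization. The centralized and decentralized exact-gradient methods of Zeng et al. are algorithms with $M=N$. Their criterion averages the errors over the iterates, and it is at least the error of the uniform mixture of the iterates. Our lower bounds therefore apply to it. Our upper bound concerns the returned policy.

## 3 Lower Bounds

### 3.1 The Hard Instance

Given $K$ and $M$, set
$$T=K+1,\qquad \kappa=\frac1{40T^2},\qquad D=MK+1,\qquad k=(24D/\kappa)^3,$$
and choose a prime $n\in[k/\kappa,\,2k/\kappa]$.

**Links.** A *link* is a pair $e=(p,q)\in\mathbb F_n^2$, viewed as an arrow from $p$ to $q$. Let $\mathcal X=\mathbb F_n^2\times\mathbb F_n^2$ and $\mathcal A=\{1,\dots,16Dn^8\}$. At $x=(x_0,x_1)\in\mathcal X$, action $a$ selects the link
$$e_a(x)=x_0+\min\{a,k\}\,x_1.$$
Under the uniform distribution $\bar\mu$ on $\mathcal X$, the links $e_1(x),\dots,e_k(x)$ are uniform and pairwise independent. The distribution that plants the link $e$ is
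$$\mu_e=\frac1k\sum_{a=1}^k\bar\mu(\,\cdot\mid e_a(x)=e).$$

**Transitions.** The states are $s_0,s_1,\dots,s_T$ and the pairs $(t,x)$ with $1\le t\le T$ and $x\in\mathcal X$. Let $\rho(s_0)=1/2$ and $\rho(s_t)=1/(2T)$ for $t\ge1$. From $s_0$ and from every $(t,x)$, the next state is drawn from $\rho$. From $s_t$ with $t\ge1$, action $b$ leads to $(t,x)$ with probability $P_t(b,x)$. Only the stochastic matrices $P_1,\dots,P_T$ are unknown.

**Rewards.** Let $m=\lfloor N/2\rfloor$. Choose vectors $w_{t,p}\in\{\pm1\}^m$, for $0\le t<T$ and $p\in\mathbb F_n$, whose pairwise inner products are at most $\kappa m$ in absolute value. By Hoeffding's inequality and a union bound, they exist when $m\ge4\kappa^{-2}\log(nT)$. Put $w_{T,p}=0$ and define
$$\psi(t,x,a)=w_{t,q}-w_{t-1,p}+\mathbf 1[t=1]\,w_{0,0},\qquad\text{where }(p,q)=e_a(x).$$
There are two tasks $(j,+)$ and $(j,-)$ for each coordinate $j\le m$. Their rewards are
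$$\tfrac12\pm\tfrac16\psi_j(t,x,a)\ \text{ at }(t,x),\qquad \tfrac12\ \text{ at }s_1,\dots,s_T,\qquad \tfrac12\mathbf 1[a=1]\ \text{ at }s_0.$$
If $N$ is odd, the last task is defined in the same way with $\psi_j$ replaced by $0$. All bounds are $\ell_i=0$ and $u_i=H/2$.

The constraints force the vectors $\psi$ of the $T$ layers to cancel. We will plant a path $0=p_0,p_1,\dots,p_T$, with one link in one row of each $P_t$. The vectors telescope along this path. However, the link of layer $t$ cannot be detected until $p_{t-1}$ is known, so each iteration reveals only one link.

### 3.2 Exact Evaluations

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $K,M\ge1$, $\gamma\in(0,1)$ and $N\ge CK^4\log(2MK)$. For every deterministic algorithm with $K$ iterations and $M$ queries per iteration, there is an $N$-task instance on which its output $\pi$ satisfies
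$$\mathrm{Err}(\pi)\ \ge\ \frac{\gamma H}{72\,(K+1)^{3/2}}.$$
The instance has $|\mathcal S||\mathcal A|\le(2MK)^C$. It satisfies Assumption 1 with $\xi=1/5$ and Assumption 2 with absolute constants.

Theorem 1 separates the constrained problem from the unconstrained one, which policy iteration solves with error at most $H\gamma^K$. It also shows that the factor $N$ in the complexity of the cutting-plane method cannot be reduced below $N^{1/4}$, up to logarithms.

### 3.3 Inexact Evaluations

An oracle has *tolerance* $\varepsilon\in(0,1]$ if it may return any Q-function within $\varepsilon H$ of the truth in supremum norm, and any occupancy measure within $\varepsilon$ in $\ell_1$ norm.

**Theorem 2.** Replace $M$ by $\lceil M/\varepsilon\rceil$ in the conditions on $N$ and $|\mathcal S||\mathcal A|$ in Theorem 1. For every randomized algorithm with $K$ iterations and $M$ queries per iteration, there are such an instance and an oracle of tolerance $\varepsilon$ for which the bound of Theorem 1 holds with probability at least $1/2$.

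The tolerance can be any inverse polynomial in $K$, and in particular much smaller than the final error.

## 4 A Primal-Dual Algorithm with the Optimal Rate

The notation in this section is independent of that in Section 3.1. A search over the objective value reduces (1) to the following problem. Let $g_1,\dots,g_m$, with $m=2N+1$, be affine combinations of the task rewards with values in $[-1,1]$. With $v_j(\pi)=d^\pi(g_j)$, solve
$$\max_\pi\ \min_j\ v_j(\pi)\tag{2}$$
to accuracy $\epsilon\in(0,1]$. We write $g_w=\sum_jw_jg_j$ and let $\Delta_m$ be the probability simplex.

**Regularization.** Define
$$B(\sigma\|\pi)=H\,d^\sigma\!\big(\log\tfrac\sigma\pi\big),\qquad R(\sigma)=B(\sigma\|\mathrm{unif}),\qquad h(\lambda)=\mathrm{KL}(\lambda\|\mathrm{unif}).$$
For a reward $c$, let $\Lambda(c)=\max_\sigma\{d^\sigma(c)-R(\sigma)\}$. Let $\pi_c$ be the softmax policy that attains this maximum from every starting state, and let $d_c=d^{\pi_c}$. The subroutine $\mathrm{Solve}(c)$ runs soft policy iteration. It returns a reward $c'$ with $\|c'-c\|_\infty\le\zeta$, together with the exact policy $\pi_{c'}$ (Lemma 3).

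**Proximal steps.** The algorithm maintains $x=(c,y)$, which represents the policy $\pi_c$ and the task weights $\lambda_y=\mathrm{softmax}(y)$. For a pair $z=(\sigma,\lambda)$, a step size $\alpha$ and a temperature $\tau$, define
$$E(z,x)=B(\sigma\|\pi_c)+\mathrm{KL}(\lambda\|\lambda_y),\qquad x_\alpha(z)=(1-\alpha)x+\frac\alpha\tau\big(g_\lambda,-v(\sigma)\big),$$
$$\mathrm{Gap}_\alpha(z)=E\big(z,x_\alpha(z)\big).$$
A pair with zero gap is an exact proximal step.

**Calibration.** We find such pairs by a Newton method whose Hessian depends on the unknown $d_c$. Put $\bar A_j=A^{\pi_c}_{g_j}/(2H)$, which takes values in $[-1,1]$. The algorithm keeps a distribution $\hat d$ on $\mathcal S\times\mathcal A$ and uses $\hat G$ in place of $G$, where
$$G_{ij}=d_c(\bar A_i\bar A_j),\qquad \hat G_{ij}=\hat d(\bar A_i\bar A_j).$$
The subroutine $\mathrm{Test}(w)$ of Lemma 5 either certifies that $\hat Gw$ is close to $Gw$ or returns a *witness*. A witness is a function $f$ with
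$$\|f\|_\infty\le1,\qquad \log\hat d(e^{f})+\log d_c(e^{-f})\le-\delta^2.\tag{3}$$
Given a witness, we move the estimate toward the policy and also move the policy toward the estimate. The second move is what bounds the total number of witnesses, even though $d_c$ keeps changing.

**Parameters.** Set
$$\Gamma=H\log|\mathcal A|+\log(m|\mathcal S||\mathcal A|),\quad \tau=\frac\epsilon{2\Gamma},\quad \delta=\frac{\epsilon^{1/3}}2,\quad L=\lceil2H\log(1/\delta)\rceil,\quad \bar\alpha=\frac{\tau}{20L\delta}.$$
Then $\bar\alpha\le1/2$ and $L\ge H$. Let $J$ be the least integer with $(1-\bar\alpha)^J(\Gamma+3J)\le\epsilon^2/8$. For a large absolute constant $C_1$, put
$$X=1/\tau+4\Gamma/\delta^2+12J,\qquad \zeta=(C_1X)^{-13},\qquad I=\lceil C_1H^2\log(X/\zeta)\rceil.$$

**Algorithm 1 (Calibrated Proximal Primal-Dual Method).** Start from $c=0$, $y=0$, $\beta=1$ and uniform $\hat d$. Repeat the following until $J$ full steps have been taken, and then output $\pi_c$.

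1. Call $\mathrm{Try}(\bar\alpha)$. If it succeeds with a pair $z$, take a *full step*: $x\leftarrow x_{\bar\alpha}(z)$ and $\beta\leftarrow(1-\bar\alpha)\beta$.
2. If it fails, bisect the interval $[\alpha_-,\alpha_+]=[0,\bar\alpha]$, calling $\mathrm{Try}(\alpha)$ at the midpoint $\alpha$.
   - On failure, set $\alpha_+=\alpha$.
   - On success with $E(z,x)<4\beta\delta^2$, set $\alpha_-=\alpha$.
   - On any other success, stop bisecting and take a *short step*: $x\leftarrow x_\alpha(z)$.
3. If any call returns a witness $f$, stop and take a *calibration step*: $c\leftarrow c-\beta f$ and $\hat d\leftarrow\hat d\,e^f/\hat d(e^f)$.
4. After the step, replace $c$ by the reward returned by $\mathrm{Solve}(c)$.

**Subroutine $\mathrm{Try}(\alpha)$.** Let $\eta=\alpha/\tau$, $c(\lambda)=(1-\alpha)c+\eta g_\lambda$ and $\mathcal K=\{\lambda\in\Delta_m:\|\lambda-\lambda_y\|_1\le5\delta\}$. Start from $\lambda=\lambda_y$ and repeat $I$ times:

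1. Let $\sigma$ be the policy returned by $\mathrm{Solve}(c(\lambda))$, and put
$$\mathcal L(w)=\langle\eta v(\sigma)-(1-\alpha)y,\,w\rangle+h(\lambda+w)-h(\lambda).$$
2. Let $\hat w$ minimize $\mathcal L(w)+\frac{\eta^2}2w^\top\hat Gw$ subject to $\lambda+w\in\mathcal K$.
3. If $\mathrm{Test}(\hat w)$ gives a witness, return it. Otherwise set $\lambda\leftarrow\lambda+\hat w/(1080H^2)$.

Finally, recompute $\sigma$ for the last $\lambda$ and put $y'=(1-\alpha)y-\eta v(\sigma)$. *Succeed* with $z=(\sigma,\lambda)$ if $\mathrm{KL}(\lambda\|\lambda_{y'})\le\beta\delta^2/2$, and *fail* otherwise.

### 4.1 Finite-Time Complexity

From here on, $\widetilde O$ hides factors polylogarithmic in $N|\mathcal S||\mathcal A|H/\epsilon$.

**Theorem 3.** Suppose that (1) is feasible and $\epsilon\in(0,1]$. A deterministic algorithm returns a stationary policy with $\mathrm{Err}(\pi)\le\epsilon$ after
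$$\widetilde O\big(H^5(H/\epsilon)^{2/3}\big)$$
iterations. Each iteration requests the exact Q-functions of one policy for the $N$ task rewards and one auxiliary reward. Under Assumption 1, it returns a feasible policy with $V_0^\pi\ge V_0^\star-\epsilon$ within the same bound, with $\epsilon$ replaced by $\epsilon\xi/(2H)$.

Combining Theorems 1 and 3 determines the rate.

**Corollary 1.** Fix $\gamma$ and a sufficiently large constant $C'$. Consider instances with $N,|\mathcal S|,|\mathcal A|\le K^{C'}$ that satisfy Assumption 1 with $\xi=1/5$. The optimal worst-case error of deterministic algorithms with $K\ge2$ iterations and $N+1$ queries per iteration is $K^{-3/2}$, up to powers of $\log K$. This holds for both $\mathrm{Err}$ and $\mathrm{Err}_\Sigma$.

## 5 Conclusion

With many tasks, the exact-gradient rate $K^{-1/2}$ of Zeng et al. can be improved to $K^{-3/2}$, and no deterministic algorithm does better beyond logarithmic factors. Several questions remain open. Our bounds differ by a factor $H^5$, and the lower bound needs about $K^4$ tasks. We do not know whether the auxiliary reward can be removed from Theorem 3. Randomized algorithms with exact answers are not covered by either lower bound. All of our results count rounds of evaluation, not samples or arithmetic operations.

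## Appendix A. Additional Notations

For a measure $\mu$ and a function $\phi$, we write $\mu(\phi)=\sum_x\mu(x)\phi(x)$. We use the performance difference lemma (Kakade and Langford, 2002) in the form
$$d^\sigma(f)-d^\pi(f)=d^\sigma(A_f^\pi).\tag{4}$$
For probability vectors $\mu,\mu'$, we use the standard inequalities
$$\tfrac12\|\mu-\mu'\|_1^2\le\mathrm{KL}(\mu\|\mu'),\qquad \|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu\|\mu'),\qquad \mu(f)-\mathrm{KL}(\mu\|\mu')\le\log\mu'(e^f).$$

The following terms refer to the hard instance.

- $U$ is the $\mathcal A\times\mathcal X$ matrix with every row equal to $\bar\mu$.
- $Z=1/(1-\gamma/2-\gamma^2/2)=H/(1+\gamma/2)$. Thus $\max\{1,2H/3\}\le Z\le H$.
- A stochastic matrix *carries* the link $e$ if its entries are positive, one row is within total variation $\kappa$ of $\mu_e$, and every other row is within total variation $\kappa$ of $\bar\mu$.
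- A link $e$ is *good* for a subspace $\mathcal F\subseteq\mathbb R^{\mathcal X}$ if some positive probability vector $\mu$, within total variation $\kappa$ of $\mu_e$, satisfies $\mu(\phi)=\bar\mu(\phi)$ for all $\phi\in\mathcal F$.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

The first proposition shows that an algorithm must find the last link.

**Proposition 1.** Let $p_0=0$, and suppose that $P_t$ carries $(p_{t-1},p_t)$ for $t=1,\dots,T$. Then Assumption 1 holds with $\xi=1/5$, and Assumption 2 holds with absolute constants. Suppose also that a policy or mixture $\pi$, started at $s_T$, moves with probability at most $2\kappa$ to a state that offers a link starting at $p_{T-1}$. Then $\mathrm{Err}(\pi)\ge\gamma HT^{-3/2}/72$.

The next two lemmas show that a link can be hidden from earlier queries.

**Lemma 1.** For a uniformly random link $e$ and every $\phi\in\mathbb R^{\mathcal X}$,
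$$\mathbb E\,\mu_e=\bar\mu,\qquad \mathbb E\big(\mu_e(\phi)-\bar\mu(\phi)\big)^2\le\bar\mu(\phi^2)/k.$$

**Lemma 2.** Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ be a subspace of dimension at most $D$ that contains the constants.

(a) More than $3/4$ of all links are good for $\mathcal F$.

(b) Let $e$ be good for $\mathcal F$, and let $\mathcal G\subseteq\mathbb R^{\mathcal A}$ be a subspace of dimension at most $D$. Then some matrix $P'$ carries $e$ and satisfies $(P'-U)\phi=0$ for all $\phi\in\mathcal F$ and $g^\top(P'-U)=0$ for all $g\in\mathcal G$.

For a query $(\pi,f)$, put $\pi_t=\pi(\cdot\mid s_t)$ and $\phi_t(x)=\sum_a\pi(a\mid t,x)f(t,x,a)$. The Bellman equations give
$$V_f^\pi(\rho)=Z\Big[\tfrac12\pi_0^\top f(s_0,\cdot)+\tfrac1{2T}\sum_{t=1}^T\pi_t^\top\big(f(s_t,\cdot)+\gamma P_t\phi_t\big)\Big],\tag{5}$$
$$Q_f^\pi(s_t,\cdot)=f(s_t,\cdot)+\gamma P_t\phi_t+\gamma^2V_f^\pi(\rho)\qquad(t\ge1).\tag{6}$$
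At all other states, $Q_f^\pi=f+\gamma V_f^\pi(\rho)$. The state marginal of $d^\pi$ is
$$d^\pi(s_0)=\frac Z{2H},\qquad d^\pi(s_t)=\frac Z{2TH},\qquad d^\pi(t,\cdot)=\gamma\,d^\pi(s_t)\,\pi_t^\top P_t\qquad(t\ge1).\tag{7}$$
Hence the answer depends on $P_t$ only through $P_t\phi_t$ and $\pi_t^\top P_t$.

We construct the matrices while the algorithm runs. Let $\mathcal F_t$ be spanned by the constants and the functions $\phi_t$ from the queries in iterations $1,\dots,t-1$. Let $\mathcal G_t$ be spanned by the vectors $\pi_t$ from the same queries. We maintain the following invariant:

$(\ast_t)$ The link $(p_{t-1},q)$ is good for $\mathcal F_t$ for more than half of all $q\in\mathbb F_n$.

It holds for $t=1$. Indeed, $\mathcal F_1$ contains only constants, so $(1-\kappa)\mu_e+\kappa\bar\mu$ shows that every link is good.

Consider iteration $t\le K$. Once its queries are submitted, $\mathcal F_{t+1}$ is determined. By Lemma 2(a), more than half of the choices of $p_t$ satisfy $(\ast_{t+1})$. By $(\ast_t)$, more than half of the choices make $(p_{t-1},p_t)$ good for $\mathcal F_t$. Choose $p_t$ with both properties, and obtain $P_t$ from Lemma 2(b) with $\mathcal F_t$ and $\mathcal G_t$. Answer the queries using the matrices $P_1,\dots,P_t,U,\dots,U$.

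After iteration $K$, add to $\mathcal G_T$ the output's mean action distribution at $s_T$. Its dimension is still at most $D$. Choose $p_T$ by $(\ast_T)$, and choose $P_T$ by Lemma 2(b).

Each $P_t$ acts as $U$ on all queries made before iteration $t$. By (5)–(7), every answer was therefore exact for the final kernel. Under the output, the state reached from $s_T$ has law $\bar\mu$. It offers a link starting at $p_{T-1}$ with probability at most $k/n\le\kappa$, so Proposition 1 applies.

Finally, $n$, $|\mathcal S|$ and $|\mathcal A|$ are at most $(2MK)^{O(1)}$. For large $C$, the condition on $N$ therefore implies $m\ge4\kappa^{-2}\log(nT)$. ∎

### B.2 Proof of Theorem 2

Use the construction with $D=\lceil M/\varepsilon\rceil K+1$. Put $p_0=0$, and draw $p_1,\dots,p_T\in\mathbb F_n$ and $b_1,\dots,b_T\in\mathcal A$ independently and uniformly. Let row $b_t$ of $P_t$ be $(1-\kappa)\mu_{(p_{t-1},p_t)}+\kappa\bar\mu$, and let its other rows be $\bar\mu$. Then $P_t$ carries $(p_{t-1},p_t)$.

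In the *ideal run*, iteration $j$ is answered using $P_1,\dots,P_j,U,\dots,U$. Its queries depend only on the algorithm's coins and on $(p_t,b_t)_{t<j}$. For $t>j$, the triple $(p_{t-1},p_t,b_t)$ is thus uniform and independent of those queries. Lemma 1 and Markov's inequality give, for each such query,
$$\Pr\big[\|(P_t-U)\phi_t\|_\infty>\varepsilon/2\big]\le\frac4{k\varepsilon^2},\qquad \Pr\big[\|\pi_t^\top(P_t-U)\|_1>\varepsilon/2\big]\le\frac4{|\mathcal A|\varepsilon}.$$
The probability that any of these events occurs is at most $8MKT/(k\varepsilon^2)\le8D^2T/k\le1/4$. If none occurs, (5)–(7) show that all ideal answers are within tolerance.

The ideal output is independent of $b_T$. It selects $b_T$ at $s_T$ with probability more than $\kappa$ only on an event of probability at most $1/(\kappa|\mathcal A|)\le1/4$. Outside this event, Proposition 1 applies to it.

Let the oracle give the ideal answer whenever that answer is within tolerance, and the exact answer otherwise. With probability at least $1/2$, the run is the ideal run and the error bound holds. Averaging fixes one kernel with this property. ∎

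### B.3 Proof of Theorem 3

**Proposition 2.** Algorithm 1 solves (2) to accuracy $\epsilon$ in $\widetilde O(H^5\epsilon^{-2/3})$ iterations of the type described in Theorem 3.

Let $\epsilon'=\epsilon/(2H)$. For $b\in[0,1]$, apply Proposition 2 with accuracy $\epsilon'$ to the rewards
$$r_0-b,\qquad r_i-\ell_i/H,\qquad u_i/H-r_i\qquad(i=1,\dots,N).$$
Accept $b$ if the returned policy has $\min_jv_j\ge-\epsilon'$. Every $b\le V_0^\star/H$ is accepted. Bisection therefore finds an accepted $b\ge V_0^\star/H-\epsilon'$ in $O(\log(2/\epsilon'))$ runs, and its policy has error at most $2H\epsilon'=\epsilon$.

Under Assumption 1, tighten every bound by $\epsilon''=\epsilon\xi/(2H)$. Mix the optimal occupancy measure with that of the Slater policy, giving the latter weight $\epsilon''/\xi$. This shows that the tightened problem is feasible and has value at least $V_0^\star-\epsilon/2$. Solving it to accuracy $\epsilon''\le\epsilon/2$ proves the last claim. ∎

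## Appendix C. Proof of Propositions

### C.1 Proof of Proposition 1

From every state and under every policy, the chain is at $s_0$ after two steps with probability at least $1/4$. Doeblin's condition gives Assumption 2.

For a policy or mixture, let $\theta$ be the probability of choosing an action other than $1$ at $s_0$. Let $\bar\psi$ be the average over $t=1,\dots,T$ of the expectation of $\psi(t,x,a)$ after starting at $s_t$. By (5),
$$V_{j,\pm}^\pi=\frac H2+Z\Big(-\frac\theta4\pm\frac{\gamma\bar\psi_j}{12}\Big),\qquad V_0^\pi=\frac H2-\frac{Z\theta}4.\tag{8}$$

**A good policy.** At $s_t$, choose the row close to $\mu_{(p_{t-1},p_t)}$. Then choose the link $(p_{t-1},p_t)$ whenever it is offered, which happens with probability at least $1-\kappa$. The vectors $\psi$ of these $T$ links sum to zero, so $\|\bar\psi\|_\infty\le4\kappa$.

Taking $\theta=1$ in (8) gives Assumption 1 with $\xi=1/5$. Taking $\theta=4\gamma\kappa/3$ gives a feasible policy, so $V_0^\star\ge H/2-Z\gamma\kappa/3$. For any $\pi$, adding its objective gap to its largest violation in (8) now yields
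$$2\,\mathrm{Err}(\pi)\ge\frac{Z\gamma}{12}\big(\|\bar\psi\|_\infty-4\kappa\big).\tag{9}$$

**The given policy.** Let $z=\sum_{t<T}w_{t,p_t}$, where the sum starts at $t=0$. Then $\langle z,w_{t,p}\rangle/m$ is within $T\kappa$ of $\mathbf 1[t<T,\ p=p_t]$. If the link $(p,q)$ is chosen in layer $t$, it follows that
$$\frac1m\langle z,w_{t,q}-w_{t-1,p}\rangle\ge\mathbf 1[t<T,\ q=p_t]-\mathbf 1[p=p_{t-1}]-2T\kappa.$$

For $t<T$, the difference of indicators is negative only if the state offers a link $(p_{t-1},q)$ with $q\ne p_t$. This has probability at most $k/n\le\kappa$ under $\bar\mu$. By pairwise independence, the same holds under $\mu_{(p_{t-1},p_t)}$. It therefore has probability at most $2\kappa$ under every row of $P_t$. For $t=T$, the difference is negative with probability at most $2\kappa$ by hypothesis.

Summing over layers and including the term $w_{0,0}$ gives
$$\frac Tm\langle z,\bar\psi\rangle\ge1-T\kappa-T(2\kappa+2T\kappa)\ge\frac78.$$
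Also $\|z\|_1/m\le(\|z\|_2^2/m)^{1/2}\le(T+T^2\kappa)^{1/2}\le\sqrt{2T}$. Hence $\|\bar\psi\|_\infty\ge0.6\,T^{-3/2}$. Since $4\kappa\le0.1\,T^{-3/2}$ and $Z\ge2H/3$, inequality (9) gives the claim. ∎

### C.2 Proof of Proposition 2

We first collect properties of the regularized problem.

**Lemma 3.** The following hold for all rewards $c,c',f$ and all policies $\sigma,\pi$.

(a) $B(\sigma\|\pi_c)=\Lambda(c)-d^\sigma(c)+R(\sigma)$. The function $\Lambda$ is convex and $1$-Lipschitz in supremum norm, with gradient $d_c$.

(b) $\mathrm{KL}(d^\sigma\|d^\pi)\le B(\sigma\|\pi)$ and $\Lambda(c+f)-\Lambda(c)\le\log d_c(e^f)$.

(c) $\nabla^2\Lambda(c)[f,f]=d_c\big((A_f^{\pi_c})^2\big)/H\le d_c\big((A_f^\pi)^2\big)$.

(d) $\|d_c-d_{c'}\|_1\le\|c-c'\|_\infty$ and $\|\log\pi_c-\log\pi_{c'}\|_\infty\le2\|c-c'\|_\infty$.

(e) $\mathrm{Solve}(c)$ can be implemented with $O\big(H\log(2+H\|c\|_\infty/\zeta)\big)$ evaluations.

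By (a), and the analogous formula for $\mathrm{KL}(\lambda\|\lambda_y)$, the function $E(z,x)$ is $2$-Lipschitz in each of $c$ and $y$ in supremum norm.

Consider the regularized game
$$\mathcal J(\sigma,\lambda)=\langle\lambda,v(\sigma)\rangle/\tau-R(\sigma)+h(\lambda).$$
Let $\lambda^*$ minimize $\Lambda(g_\lambda/\tau)+h(\lambda)$, and put $\sigma^*=\pi_{g_{\lambda^*}/\tau}$. The first-order condition shows that $z^*=(\sigma^*,\lambda^*)$ is a saddle point of $\mathcal J$. Since $0\le R\le H\log|\mathcal A|$ and $0\le h\le\log m$, the policy $\sigma^*$ solves (2) to accuracy $\tau\Gamma=\epsilon/2$. Write $d^*=d^{\sigma^*}$.

**Lemma 4.** For all $x$, $z$ and $\alpha\in[0,1]$,
$$E(z^*,x_\alpha(z))\le(1-\alpha)E(z^*,x)+\mathrm{Gap}_\alpha(z)-(1-\alpha)E(z,x).$$

Call $\alpha$ *reachable* if some pair $z$ has $E(z,x)\le4\delta^2$ and $\mathrm{Gap}_\alpha(z)\le2\delta^2$.

**Proposition 3.** Suppose that $\|c\|_\infty,\|y\|_\infty\le X$, that $X^{-3}/16\le\beta\le1$, and that $\alpha\le\bar\alpha$. Then $\mathrm{Try}(\alpha)$ uses $\widetilde O(H^3)$ iterations. If $\alpha$ is reachable, it succeeds or returns a witness.

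The minimality of $J$ gives $\beta\ge\epsilon^2/(16(\Gamma+3J))\ge X^{-3}/16$ throughout the run. In particular, $2\zeta\le\beta\delta^2/2$. A successful pair has $B(\sigma\|\pi_{c(\lambda)})\le2\zeta$, and hence $\mathrm{Gap}_\alpha(z)\le\beta\delta^2$.

**Number of steps.** Define the potential
$$\Phi=\frac{E(z^*,x)}\beta+\mathrm{KL}(d^*\|\hat d).$$
It is nonnegative and initially at most $\Gamma$. By Lemma 4 and $\bar\alpha\le1/2$, a full step increases $\Phi$ by at most $2\delta^2$, and a short step decreases it by at least $\delta^2$.

A calibration step changes the second term of $\Phi$ by $-d^*(f)+\log\hat d(e^f)$. By Lemma 3(a,b) and Jensen's inequality, it changes the first term by
$$d^*(f)+\frac{\Lambda(c-\beta f)-\Lambda(c)}\beta\le d^*(f)+\frac1\beta\log d_c(e^{-\beta f})\le d^*(f)+\log d_c(e^{-f}).$$
The unknown quantity $d^*(f)$ cancels, so (3) shows that $\Phi$ decreases by at least $\delta^2$.

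The call to Solve after each step increases $\Phi$ by at most $2\zeta/\beta\le\delta^2/2$. Thus $\Phi\le\Gamma+3J$ throughout. The total number of steps is at most
$$2\Gamma/\delta^2+6J=\widetilde O(H^2\epsilon^{-2/3}).$$
Each step increases $\max\{\|c\|_\infty,\|y\|_\infty,1/\tau\}$ by at most $2$, so this quantity stays at most $X$.

**Cost of a step.** During bisection, Try has failed at $\alpha_+$. There is also a pair $z$ with $E(z,x)\le4\delta^2$ and $\mathrm{Gap}_{\alpha_-}(z)\le\delta^2$; for $\alpha_-=0$, take $z=(\pi_c,\lambda_y)$.

For fixed $z$, the gap is $8X$-Lipschitz in $\alpha$. If $\alpha_+-\alpha_-\le\delta^2/(8X)$, then $\alpha_+$ would be reachable, contradicting Proposition 3. Bisection therefore stops after $O(\log X)$ calls. Computing $E(z,x)$ takes one evaluation of $\sigma$ with a multiple of the reward $\log(\sigma/\pi_c)$. Each step thus costs $\widetilde O(H^3)$ iterations.

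**Accuracy.** At termination, $E(z^*,x)\le\beta\Phi\le\epsilon^2/8$. Lemma 3(b) and Pinsker's inequality give $\|d_c-d^*\|_1\le\epsilon/2$. Hence $\pi_c$ solves (2) to accuracy $\epsilon$. ∎

### C.3 Proof of Proposition 3

Put $q(w)=w^\top Gw$, $\hat q(w)=w^\top\hat Gw$ and $\|w\|_\star^2=\eta^2q(w)+\|w\|_1^2$. The parameters satisfy $\eta\le X$ and $\eta\delta\le1/(20L)\le1/(20H)$.

**Lemma 5.** There is a procedure $\mathrm{Test}(w)$, using $O(1)$ iterations, that either returns a witness or certifies
$$\|(G-\hat G)w\|_\infty\le4\delta\sqrt{q(w)+\hat q(w)+\delta^2\|w\|_1^2}.\tag{10}$$

The cost claim follows from Lemmas 3(e) and 5. Now suppose that $\alpha$ is reachable and that no witness is found. Define
$$F(\lambda)=\Lambda(c(\lambda))-(1-\alpha)\langle y,\lambda\rangle+h(\lambda).$$
Let $\lambda^\circ$ minimize $F$ on $\Delta_m$, and put $\sigma^\circ=\pi_{c(\lambda^\circ)}$. The first-order condition is
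$$\lambda^\circ=\mathrm{softmax}\big((1-\alpha)y-\eta v(\sigma^\circ)\big).\tag{11}$$

**Lemma 6.** If $\alpha\le\bar\alpha$ is reachable, then $\lambda^\circ\in\mathcal K$. For every $\lambda\in\mathcal K$, the quadratic form $q_\lambda(w)=\eta^2\nabla^2\Lambda(c(\lambda))[g_w,g_w]$ satisfies
$$q_\lambda(w)\le360H^2\|w\|_\star^2,\qquad \|w\|_\star^2\le23\big(q_\lambda(w)+\|w\|_1^2\big).$$

Consider one repetition at $\lambda\in\mathcal K$, and write $\chi=F(\lambda)-F(\lambda^\circ)$. The function $h$ is $1$-strongly convex in $\ell_1$ norm. Taylor's formula and Lemma 6 therefore give
$$\|\lambda-\lambda^\circ\|_\star^2\le46\chi.\tag{12}$$
By Lemma 3(d), the linear part of $\mathcal L$ is within $\eta\zeta$ of $\nabla(F-h)(\lambda)$ in supremum norm.

Let $\omega=-\mathcal L(\hat w)$. The optimality of $\hat w$ implies, whenever $\lambda+w\in\mathcal K$, that
$$\mathcal L(w)\ge-\omega+\eta^2\hat q(\hat w)-\eta^2w^\top\hat G\hat w+\tfrac12\|w-\hat w\|_1^2.\tag{13}$$
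Taking $w=0$ gives $\omega\ge\eta^2\hat q(\hat w)+\frac12\|\hat w\|_1^2$.

From (10) and the inequality of arithmetic and geometric means,
$$q(\hat w)-\hat q(\hat w)\le\tfrac12\big(q(\hat w)+\hat q(\hat w)+\delta^2\|\hat w\|_1^2\big)+8\delta^2\|\hat w\|_1^2.$$
Thus $q(\hat w)\le3\hat q(\hat w)+17\delta^2\|\hat w\|_1^2$. Since $\eta\delta\le1/20$, we obtain
$$\|\hat w\|_\star^2\le3\omega,\qquad \eta^2\|(G-\hat G)\hat w\|_\infty\le\sqrt\omega.$$
By Cauchy–Schwarz, $\eta^2w^\top\hat G\hat w\le3\sqrt\omega\,\|w\|_\star$ for every $w$.

Apply (13) with $w=\lambda^\circ-\lambda$. Convexity of $F-h$ and (12) give
$$\chi\le-\mathcal L(\lambda^\circ-\lambda)+2\eta\zeta\le\omega+3\sqrt{46\chi\omega}+2\eta\zeta,$$
and hence $\chi\le416\,\omega+4\eta\zeta$.

With $\varsigma=1/(1080H^2)$, Lemma 6 and convexity of $h$ give
$$F(\lambda+\varsigma\hat w)-F(\lambda)\le-\varsigma\omega+2\varsigma\eta\zeta+540H^2\varsigma^2\omega=-\varsigma\omega/2+2\varsigma\eta\zeta.$$
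The next value of $\chi$ is therefore at most $(1-\varsigma/832)\chi+3\varsigma\eta\zeta$. Initially $\chi\le2\eta+2X+\log m\le5X$. After $I$ repetitions, $\chi=O(X\zeta)$.

For the final $\lambda$, convexity of $F-h$ gives $\mathrm{KL}(\lambda\|\lambda^\circ)\le\chi$. Lemma 3(d) then gives $\|v(\sigma)-v(\sigma^\circ)\|_\infty\le\eta\sqrt{2\chi}+\zeta$. By (11),
$$\mathrm{KL}(\lambda\|\lambda_{y'})\le\chi+2\eta\big(\eta\sqrt{2\chi}+\zeta\big)=O\big(X^{5/2}\zeta^{1/2}\big).$$
For large $C_1$, this is at most $X^{-4}/32\le\beta\delta^2/2$, so Try succeeds. ∎

## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma 1

Each $e_a(x)$ is uniform, which gives $\mathbb E\mu_e=\bar\mu$. Put $\varphi_a(e)=\bar\mu(\phi\mid e_a(x)=e)-\bar\mu(\phi)$. Then $\varphi_a(e_a(x))$ is the orthogonal projection of $\phi$ onto the mean-zero functions of $e_a(x)$. These $k$ subspaces of $L^2(\bar\mu)$ are orthogonal by pairwise independence. Jensen's and Bessel's inequalities give
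$$\mathbb E\Big(\frac1k\sum_a\varphi_a(e)\Big)^2\le\frac1k\sum_a\mathbb E\,\varphi_a(e)^2\le\frac{\bar\mu(\phi^2)}k.\qquad∎$$

### D.2 Proof of Lemma 2

(a) Give $\mathcal F$ the norm $\bar\mu(|\phi|)$. By Auerbach's lemma, it has a basis $\{\varphi_j\}$ of unit vectors such that every $\phi=\sum_jc_j\varphi_j$ has $|c_j|\le\bar\mu(|\phi|)$. Define
$$Y=\Big\{x:\sum_j|\varphi_j(x)|\le k^{1/3}\Big\},\qquad W_e=\mu_e(Y^c)+\sum_j\big|(\mu_e-\bar\mu)(\varphi_j\mathbf 1_Y)\big|.$$
We have $\bar\mu(Y^c)\le Dk^{-1/3}$ and $\bar\mu(\varphi_j^2\mathbf 1_Y)\le k^{1/3}$. Lemma 1 gives $\mathbb EW_e\le2Dk^{-1/3}=\kappa/12$. Thus more than $3/4$ of the links have $W_e\le\iota$, where $\iota=\kappa/3$.

Fix such a link. Every nonnegative $\phi\in\mathcal F$ satisfies
$$\mu_e(\phi\mathbf 1_Y)\le\bar\mu(\phi\mathbf 1_Y)+\iota\bar\mu(\phi)\le(1+\iota)\bar\mu(\phi).$$
The linear functional $\phi\mapsto\bar\mu(\phi)-(1-\iota)\mu_e(\phi\mathbf 1_Y)$ is therefore nonnegative on the nonnegative elements of $\mathcal F$. By Farkas' lemma, it agrees on $\mathcal F$ with a nonnegative measure $\nu$ on $\mathcal X$. Set
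$$\mu=(1-\iota)\big((1-\iota)\mu_e\mathbf 1_Y+\nu\big)+\iota\bar\mu.$$
This measure is positive and agrees with $\bar\mu$ on $\mathcal F$. In particular, its mass is one. It shares mass at least $(1-\iota)^3\ge1-\kappa$ with $\mu_e$, so $e$ is good.

(b) Let $\mu$ show that $e$ is good, and let $\Pi$ be the orthogonal projector onto $\mathcal G$. Its trace is at most $D$, so some action $b$ has $\Pi_{bb}\le1/(16n^8)$. Let $\mathbf 1_b$ be the corresponding unit vector, and put
$$o=\frac{(I-\Pi)\mathbf 1_b}{1-\Pi_{bb}},\qquad P'=U+o\,(\mu-\bar\mu)^\top.$$
Then $o\perp\mathcal G$ and $o_b=1$. For $b'\ne b$, we have $|o_{b'}|\le2\sqrt{\Pi_{bb}}\le1/(2n^4)$.

Row $b$ of $P'$ is $\mu$. Since $\bar\mu(x)=n^{-4}$, every other row is a positive probability vector within total variation $1/(2n^4)\le\kappa$ of $\bar\mu$. The two identities follow from $\mu-\bar\mu\perp\mathcal F$ and $o\perp\mathcal G$. ∎

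### D.3 Proof of Lemma 3

The soft Bellman operator
$$(\mathcal T_cV)(s)=\log\frac1{|\mathcal A|}\sum_a\exp\big(c(s,a)/H+\gamma(PV)(s,a)\big)$$
is a monotone $\gamma$-contraction. Its fixed point $V_c$ is smooth in $c$, by the implicit function theorem. The policy $\pi_c$ is given by
$$\log(|\mathcal A|\pi_c)=c/H+\gamma PV_c-V_c.\tag{14}$$

(a) Integrating (14) against $Hd^\sigma$ gives $R(\sigma)-B(\sigma\|\pi_c)=d^\sigma(c)-V_c(\rho)$. Since $B\ge0$, with equality at $\sigma=\pi_c$, we have $\Lambda(c)=V_c(\rho)$. The other claims follow because $\Lambda$ is a smooth maximum of affine functions whose slopes are probability vectors.

(b) By the chain rule, the divergence between the two trajectory laws through time $t$ is $\sum_{j\le t}\mathbb E_\sigma\mathrm{KL}(\sigma(\cdot\mid s_j)\|\pi(\cdot\mid s_j))$. Average with weights $(1-\gamma)\gamma^t$, and use data processing and convexity. This gives the first claim. By (a),
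$$\Lambda(c+f)-\Lambda(c)=\max_\sigma\{d^\sigma(f)-B(\sigma\|\pi_c)\}\le\log d_c(e^f).$$

(c) Differentiating the fixed-point equation in direction $f$ gives $\dot\pi_c=\pi_cA_f^{\pi_c}/H$. Equation (4) then gives the formula for the Hessian. Expanding the second inequality in (b) to second order gives $\nabla^2\Lambda(c)[f,f]\le d_c(f^2)$.

By (4), $d^\sigma(f)-d^\sigma(A_f^\pi)$ does not depend on $\sigma$. Replacing $f$ by $A_f^\pi$ therefore leaves the second derivative unchanged, which proves the inequality.

(d) By (a), (b) and Pinsker's inequality,
$$\|d_c-d_{c'}\|_1^2\le B(\pi_c\|\pi_{c'})+B(\pi_{c'}\|\pi_c)=(d_c-d_{c'})(c-c').$$
This gives the first bound. Contraction gives $\|V_c-V_{c'}\|_\infty\le\|c-c'\|_\infty$, and (14) gives the second.

(e) Start with the uniform policy $\pi^0$. Evaluate $\pi^j$ on the reward $c/H-\log(|\mathcal A|\pi^j)$, rescaled as needed. This yields its value $V^j$ and the vector $PV^j$. Set $\pi^{j+1}\propto\exp(c/H+\gamma PV^j)$.

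Monotonicity gives $V^j\le\mathcal T_cV^j\le V^{j+1}\le V_c$, so $\|V_c-V^j\|_\infty\le2\gamma^j\|c\|_\infty$. Put $c'=c-H(\mathcal T_cV^j-V^j)$. Then $V^j$ is the fixed point of $\mathcal T_{c'}$, so $\pi_{c'}=\pi^{j+1}$. Moreover, $\|c'-c\|_\infty\le2H\gamma^j\|c\|_\infty$. ∎

### D.4 Proof of Lemma 4

Fix $z=(\sigma,\lambda)$ and let $z'=(\sigma',\lambda')$ vary. Lemma 3(a) and its analogue for softmax weights give
$$E(z',x_\alpha(z))-(1-\alpha)E(z',x)=\mathrm{const}+\alpha\big[\mathcal J(\sigma,\lambda')-\mathcal J(\sigma',\lambda)\big],$$
where the constant does not depend on $z'$. The bracket is zero at $z'=z$. It is nonpositive at $z'=z^*$ by the saddle point property. Comparing these two choices proves the lemma. ∎

### D.5 Proof of Lemma 5

For $w=0$ there is nothing to test. By homogeneity, assume $\|w\|_1=1$. Put $\bar A_w=\sum_jw_j\bar A_j$ and $f_j=\bar A_w\bar A_j$. Then $|f_j|\le1$, $d_c(f_j)=(Gw)_j$ and $\hat d(f_j)=(\hat Gw)_j$.

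Evaluate the policy $\sigma=\pi_c\,(1+\delta^2\bar A_w/H)$ on the tasks. By (4),
$$\tilde f_j:=\frac{v_j(\sigma)-v_j(\pi_c)}{2\delta^2}=\sum_sd^\sigma(s)\sum_a\pi_c(a\mid s)f_j(s,a).$$
The state marginals of $d^\sigma$ and $d_c$ differ in $\ell_1$ norm by at most $H\max_s\|\sigma(\cdot\mid s)-\pi_c(\cdot\mid s)\|_1\le\delta^2$. Hence $|\tilde f_j-d_c(f_j)|\le\delta^2$.

Evaluating $\pi_c$ on the auxiliary reward $\bar A_w^2$ gives $q(w)$. Put $\vartheta=(q(w)+\hat q(w)+\delta^2)^{1/2}$. Then $\vartheta\ge\delta$ and $(d_c+\hat d)(f_j^2)\le\vartheta^2$.

If $|\tilde f_j-\hat d(f_j)|\le3\delta\vartheta$ for all $j$, then (10) holds. Otherwise some $j$ has $|d_c(f_j)-\hat d(f_j)|\ge2\delta\vartheta$, and the sign of this difference is known. Return $f=\pm(\delta/\vartheta)f_j$, with the sign chosen so that $d_c(f)-\hat d(f)\ge2\delta^2$. Using $e^t\le1+t+t^2$ on $[-1,1]$,
$$\log\hat d(e^f)+\log d_c(e^{-f})\le(\hat d-d_c)(f)+(\hat d+d_c)(f^2)\le-\delta^2.\qquad∎$$

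### D.6 Proof of Lemma 6

Let $z=(\sigma,\lambda)$ show that $\alpha$ is reachable, and put $y'=(1-\alpha)y-\eta v(\sigma)$. Convexity of $\Lambda$, convexity of log-sum-exp, and (11) give
$$B(\sigma\|\pi_{c(\lambda)})-B(\sigma\|\sigma^\circ)\ge\eta\langle\lambda-\lambda^\circ,\,v(\sigma^\circ)-v(\sigma)\rangle,$$
$$\mathrm{KL}(\lambda\|\lambda_{y'})-\mathrm{KL}(\lambda\|\lambda^\circ)\ge-\eta\langle\lambda-\lambda^\circ,\,v(\sigma^\circ)-v(\sigma)\rangle.$$
Adding them yields $B(\sigma\|\sigma^\circ)+\mathrm{KL}(\lambda\|\lambda^\circ)\le2\delta^2$. Combine this with $E(z,x)\le4\delta^2$, Lemma 3(b) and the triangle inequality. We obtain
$$\|\lambda^\circ-\lambda_y\|_1\le5\delta,\qquad \big\|\sqrt{d^{\sigma^\circ}}-\sqrt{d_c}\big\|_2\le4\delta.$$
Thus $\lambda^\circ\in\mathcal K$. For every $f$ with values in $[0,1]$, each of $d^{\sigma^\circ}(f)$ and $d_c(f)$ is at most twice the other plus $32\delta^2$.

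Now take any $\lambda\in\mathcal K$, and write $\pi'=\pi_{c(\lambda)}$ and $d'=d^{\pi'}$. We have $\|c(\lambda)-c(\lambda^\circ)\|_\infty\le10\eta\delta\le1/(2L)$. By Lemma 3(d), the policies $\pi'$ and $\sigma^\circ$ agree within a factor $\exp(1/L)$. Their trajectory laws over the first $L$ steps therefore agree within a factor $\exp(1)$, and later times have total weight $\gamma^L\le\delta^2$. Together with the previous paragraph, this gives
$$d'(f)\le90\big(d_c(f)+\delta^2\big),\qquad d_c(f)\le90\big(d'(f)+\delta^2\big)\qquad(0\le f\le1).\tag{15}$$

Apply Lemma 3(c) at $c(\lambda)$ with $\pi=\pi_c$, and then use (15):
$$q_\lambda(w)\le4H^2\eta^2d'(\bar A_w^2)\le360H^2\eta^2\big(q(w)+\delta^2\|w\|_1^2\big)\le360H^2\|w\|_\star^2.$$
For the other direction, put $A'=A_{g_w}^{\pi'}$, so that $|A'|\le2H\|w\|_1$. Lemma 3(c) at $c$ with $\pi=\pi'$, followed by (15), gives
$$4H\eta^2q(w)\le\eta^2d_c(A'^2)\le90\big(Hq_\lambda(w)+4H^2\eta^2\delta^2\|w\|_1^2\big).$$
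Since $\eta\delta\le1/(20H)$, it follows that $\|w\|_\star^2\le23\big(q_\lambda(w)+\|w\|_1^2\big)$. ∎
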